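\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Memory Price of Implementable Scheduling\\ in a Quantum Switch with Link Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of entanglement establishment (AoEE) in a time-slotted quantum switch with $M$ memory registers and requests of at most $k$ users. Link-level entanglements (LLEs) are generated at random and last $\tau$ slots. The switch may assign several registers to one user, and may decide which request an LLE serves after seeing which attempts succeeded. We prove that the ages under every causal policy obey one explicit knapsack constraint, and we build from it a randomized policy with linear per-slot complexity. For fixed finite $\tau$ and fixed $\eps>0$, this policy comes within a factor $1+\eps$ of the optimal $M$-register age using $O(M\log^{(\tau)}k)$ registers, where $\log^{(\tau)}$ is the $\tau$-fold logarithm. This holds for all request sets and link probabilities. Without decoherence, $O(M\log^*k)$ registers suffice if the link probabilities are bounded away from zero. Both memory factors are worst-case optimal up to constants. Optimality is unconditional among policies that commit each LLE to a request in advance. Assuming that sparse learning parity with noise is hard, it extends to all policies that run and converge in polynomial time.
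\end{abstract}

\section{Introduction}
Conference key agreement and distributed quantum computing consume entangled states shared by groups of users. A quantum switch supplies these states in two steps. It first creates a link-level entanglement (LLE) with each member of a group, and then swaps these LLEs into an end-to-end state. Link attempts fail at random, LLEs decohere, and every attempt or stored LLE occupies one of a limited number of memory registers.

Throughput-optimal policies are known for several switch models \cite{vasantam,bhambay}. For a switch whose registers are shared among the users, Promponas et al.\ \cite{prom23,prom24} give a throughput-optimal policy that allocates the registers, observes the link outcomes, and only then selects requests. We call this late assignment of LLEs to requests \emph{reuse}. Their policy solves exponentially many hypergraph matching problems, and the polynomial-time optimal variant in \cite{prom23} needs bipartite requests and perfect links. For bipartite requests, Srikant \cite{srikant} stabilizes a fraction of the capacity region in polynomial time.

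Our starting point is the work of Mitrolaris, Banerjee and Ulukus \cite{source}, who ask for implementable policies with quality-of-service (QoS) guarantees and introduce the age of entanglement establishment (AoEE). They obtain a tractable problem by forbidding reuse: each user of a scheduled request receives one register, and leftover LLEs are discarded after one slot. They analyze three policies in this model, and index policies are added in \cite{index}. Both papers note that reuse can only lower the age. Neither bounds the distance to the optimum, with or without reuse. This leads to the question that we study:

\medskip
\emph{How much memory does an implementable policy need in order to match the best policy that is free to reuse LLEs?}
\medskip

We consider arbitrary requests of at most $k$ users, arbitrary link and swapping probabilities, and LLEs that last $\tau$ slots. Several registers may be assigned to one user. The answer is governed by a factor $\beta$ of order $\log^{(\tau)}k+\log^*k$. It is of order $\log k$ for one-slot decoherence, $\log\log k$ for two-slot decoherence, and $\log^*k$ with no decoherence. It does not depend on the numbers of users or requests. Our contributions are the following.
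\begin{itemize}
\item We prove a converse for all causal policies. Each request has an explicit effective size and success probability, and all achievable ages and throughputs obey the resulting knapsack constraint (Theorem~\ref{thm:conv}).
\item We give a linear-time policy without reuse that matches any $M$-register policy, request by request, within a factor $1+\eps$. For fixed $\eps$ and fixed finite $\tau$ it uses $O(\beta M)$ registers. For $\tau\ge\log^*k$ it uses $O(\beta(M+k\log(1/p_{\min})))$, where $p_{\min}$ is the smallest link probability. If $M$ is large compared with the needs of each single request, it is an $O(\beta)$-approximation with no extra memory (Theorems~\ref{thm:msr} and~\ref{thm:main}).
\item We show that the order $\beta$ is necessary in the worst case for policies without reuse. For fixed finite $\tau$, using only a small multiple of $\beta M$ registers can raise their age by a factor $e^{\Omega(\sqrt k)}$ (Theorem~\ref{thm:ded}).
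\item Under the sparse learning parity with noise (LPN) assumption, we show that the order $\beta$ is necessary for every policy that runs and converges in polynomial time, even with reuse (Theorem~\ref{thm:hard}).
\end{itemize}
These are order results, and the constants in our proofs are large.

Several ingredients have precedents. Multiplexing has been analyzed for multipartite routers \cite{kunzelmann}, and dynamic multiplexing for repeaters \cite{grimbergen}. The relation between age and service rate, and the resulting square-root rule, are standard \cite{kadota}. Comparing with an optimum that has fewer resources follows \cite{speed}. Tower-growing effort over rounds, and the iterated logarithms it produces, appear in load balancing \cite{lenzen} and communication complexity \cite{saglam}. Our lower bounds use a closure operation on expanders of the kind found in proof complexity \cite{abrw}, and follow \cite{feige} in deriving hardness of a density problem from random constraints.

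\section{System Model}
A switch with $M$ registers is connected to $N$ users. There are $R$ requests, all permanently available. Request $r$ is a distinct set $\G(r)$ of at least two users. We let $k=\max_r|\G(r)|$ and assume $M\ge k$. The memory is initially empty, and each slot has three steps.
\begin{enumerate}
\item The switch discards any LLEs it chooses. It then assigns each empty register to a user or leaves it idle. A user may receive several registers.
\item Each register assigned to user $i$ makes one \emph{attempt}, which yields an LLE with probability $p_i\in(0,1]$. The switch observes the outcomes.
\item The switch selects a set of distinct requests. For each selected $r$, it performs a swap that consumes one LLE of every user in $\G(r)$. The swap serves $r$ with probability $q_r\in(0,1]$.
\end{enumerate}
All outcomes are independent. An LLE created in slot $t$ can be used once, in one of the slots $t,\dots,t+\tau-1$, where $\tau\in\{1,2,\dots,\infty\}$. It occupies its register until it is consumed or discarded.

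A policy is \emph{dedicated} if it labels every attempt in advance with a request and uses the resulting LLE only for that request. The policies of \cite{source,index} are dedicated, with $\tau=1$ and one attempt per user of each scheduled request. The model of \cite{prom23} allows reuse, with $\tau=1$ and at most one register per user. Our policy class contains both.

Following \cite{source}, the AoEE $h_r(t)$ is $t$ minus the last slot before $t$ in which $r$ was served, with $h_r(t)=t$ if there is no such slot. For a causal, possibly randomized, policy $\pi$, let
\begin{equation}
\Delta_r^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[h_r(t)],\qquad
\Delta^\pi=\frac1R\sum_{r=1}^R\Delta_r^\pi .
\end{equation}
We write $\Delta^\star(M,\tau)$ for the infimum of $\Delta^\pi$ over all causal policies with $M$ registers. The throughput $\theta_r^\pi$ is the limit inferior of the expected number of services of $r$ per slot.

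\section{Main Results}
Let $L(x)=\max\{1,\ln x\}$, let $L_J$ be its $J$-fold iterate, and set $L_\infty=1$. Let $\log^*k$ be the least $J\ge1$ with $L_J(k)=1$. Define
\begin{equation}
\beta=\beta(k,\tau)=\min_{1\le J\le\tau}\big(J+L_J(k)\big),
\end{equation}
where $J$ is an integer. Then $\max\{L_\tau(k),\log^*k\}\le\beta\le L_\tau(k)+\log^*k$. All proofs are in the appendices.

\subsection{A Knapsack Bound for All Causal Policies}
Producing one LLE for each user of $r$ takes $\ell_r=\sum_{i\in\G(r)}1/p_i$ attempts on average. If $\ell_r$ is much larger than $M\tau$, then $r$ can be served only after unusually good link outcomes. A policy with reuse can wait for such outcomes on behalf of many requests at once, so counting attempts does not give a useful converse. The next definition accounts for this.

\begin{definition}\label{def:eff}
Let $A=22M\tau$. Remove users from $\G(r)$ in increasing order of $p_i$ until the remaining users satisfy $\sum_i1/p_i\le A$. The removed users are \emph{weak} for $r$, and $n_r\ge0$ is their number. The effective size and effective success probability of $r$ are
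\begin{equation}
a_r=\min\{\ell_r,A\},\qquad
\sigma_r=\prod_{i\text{ weak for }r}\Big(1+\frac{n_r}{Ap_i}\Big)^{-1}.
\end{equation}
Let $\Y=\{y\in[0,1]^R:\sum_ra_ry_r\le46M\}$.
\end{definition}

We always have $a_r\ge|\G(r)|$. If $\ell_r\le A$, and in particular if $\tau=\infty$, then $a_r=\ell_r$ and $\sigma_r=1$.

\begin{theorem}\label{thm:conv}
For every causal policy $\pi$ with $M$ registers, there is $y\in\Y$ such that, for all $r$,
\begin{equation}
\Delta_r^\pi\ge\frac1{q_r\sigma_ry_r},\qquad\theta_r^\pi\le q_r\sigma_ry_r .
\end{equation}
Consequently,
\begin{equation}\label{eq:ystar}
\Delta^\star(M,\tau)\ge\frac1R\sum_r\frac1{q_r\sigma_ry_r^\star},\qquad
y_r^\star=\min\Big\{1,\frac{\gamma}{\sqrt{a_rq_r\sigma_r}}\Big\},
\end{equation}
where $\gamma$ is chosen so that $\sum_ra_ry_r^\star=\min\{46M,\sum_ra_r\}$.
\end{theorem}

The bound does not depend on how the requests overlap, although overlap is what makes reuse possible.

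\subsection{Modular Stationary Randomized Scheduling Policies}
We first describe how to collect the LLEs of one request. After each round of attempts few users are still missing, so each of them can be given many more attempts in the next round. Fix $\eps\in(0,1)$ and an integer $1\le J\le\tau$. Set
\begin{equation}
b=L_J(k)+\ln(1/\eps),\qquad f_1=6b,\quad f_{j+1}=e^{f_j/2},\qquad \nu_1=14b,\quad\nu_{j+1}=2^{-j}.
\end{equation}

\begin{definition}
An \emph{assembly} for request $r$ has $J$ stages. In stage $1$, each weak user receives $\lceil A/n_r\rceil$ attempts. In every stage $j$, each other user $i\in\G(r)$ that has no LLE from this assembly receives $\lceil f_j/p_i\rceil$ attempts. One LLE per user is kept. The assembly aborts if stage $j$ would need more than $\nu_ja_r$ attempts. It succeeds if it does not abort and every user in $\G(r)$ has an LLE after stage $J$.
\end{definition}

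\begin{lemma}\label{lem:asm}
An assembly for $r$ succeeds with probability at least $(1-\eps)\sigma_r$.
\end{lemma}

We group the requests by effective size and give each group its own part of the memory. Such modular designs were suggested as future work in \cite{source}.

\begin{definition}
The \emph{modular stationary randomized} (MSR) policy with parameter $y\in(0,1]^R$ has one module for each power of two $a$ for which $\mathcal C(a)=\{r:a/2<a_r\le a\}$ is nonempty. Let
\begin{equation}
Y_a=\sum_{r\in\mathcal C(a)}y_r,\qquad
F_a=\max\big\{1,\lfloor\min\{1/Y_a,\tau/J\}\rfloor\big\},\qquad K_a=\lceil F_aY_a\rceil .
\end{equation}
The module works in frames of $F_a$ slots. At the start of each frame, independently of the past, it samples at most $K_a$ distinct requests from $\mathcal C(a)$ with marginal probabilities $F_ay_r$, and starts an assembly for each. Every assembly runs one stage per frame, spreading its attempts evenly over the slots. A successful assembly is swapped in the last slot of stage $J$.
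\end{definition}

Since $JF_a\le\tau$, no LLE expires during an assembly. Since $F_ay_r\le1$, systematic sampling \cite{madow} applies: place intervals of lengths $F_ay_r$ end to end, and select those that meet a uniformly shifted copy of the integers. With $M'$ registers, a slot takes $O(R+M')$ operations. Values $f_j>a_r$ with $j\ge2$ need not be computed, because any missing user then causes an abort.

\begin{theorem}\label{thm:msr}
Let $\bar a=\max_ra_r$ and $D_r=1/((1-\eps)q_r\sigma_ry_r)$. The MSR policy is dedicated, and it never occupies more than
\begin{equation}\label{eq:mem}
(90b+4J)\sum_ra_ry_r+\frac{120\,bJ\bar a}{\tau}+2Jk\Big(4+\log_2\frac{\bar a}{k}\Big)
\end{equation}
registers. It achieves $\Delta_r\le D_r$ and $\theta_r\ge1/D_r$. The expected average age of $r$ over the first $T$ slots is at most $D_r+O(J^2D_r^2/T)$.
\end{theorem}

Together, Theorems~\ref{thm:conv} and~\ref{thm:msr} compare MSR with the unrestricted optimum.

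\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ and $p_{\min}=\min_ip_i$. The following hold for every instance, with constants that depend only on their subscripts.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, an MSR policy with at most $C_{\tau,\eps}L_\tau(k)M$ registers achieves $\Delta\le\Delta^\star(M,\tau)/(1-\eps)$.
\item[(b)] If $\log^*k\le\tau\le\infty$, the same age is achieved with at most $C_\eps(M+k\ln(1/p_{\min}))\log^*k$ registers.
\item[(c)] For any $\tau$, if $M\ge C\beta\max_r\ell_r$, an MSR policy with $M$ registers achieves $\Delta\le C\beta\,\Delta^\star(M,\tau)$.
\end{enumerate}
Moreover, suppose that some $M$-register policy meets given finite targets $\Delta_r\le\delta_r$ for all $r$. Then MSR with $y_r=1/(q_r\sigma_r\delta_r)$ meets the targets $\delta_r/(1-\eps)$, within the memory in (a) or (b). Likewise, it achieves a fraction $1-\eps$ of any feasible vector of positive throughput targets.
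\end{theorem}

The last part is a direct QoS guarantee. Given age targets, one checks whether $y\in\Y$. If not, no policy meets them with $M$ registers. If so, MSR meets them up to the factor $1/(1-\eps)$ with the stated memory.

Several attempts per user are essential here. With only one, as in \cite{source}, we have $\Delta_r\ge1/(q_r\prod_{i\in\G(r)}p_i)$ for every memory size. For one $k$-user request with $p_i=1/2$ and $q_r=1$, this is $2^k$. In contrast, $\lceil\log_2(2k)\rceil$ registers per user give age at most $2$.

\subsection{Optimality of the Memory Factor}
Call an instance \emph{simple} if all $p_i=1/2$ and all $q_r=1$. Our lower bounds hold already for simple instances. The first shows that the worst-case value of reuse is of order $\beta$.

\begin{theorem}\label{thm:ded}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $\alpha,\rho\ge1$ and $\alpha\rho\le c\beta(k,\tau)$. There are simple instances with $k$-user requests and arbitrarily large $M$ on which every dedicated policy with at most $\alpha M$ registers has $\Delta>\rho\Delta^\star(M,\tau)$.
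\item[(b)] Fix $\tau<\infty$. For all large $k$, there is a simple instance with $k$-user requests on which every dedicated policy with at most $c\beta M$ registers has $\Delta\ge e^{\sqrt k}\Delta^\star(M,\tau)/(4k^2)$.
\end{enumerate}
\end{theorem}

One might hope to avoid the factor $\beta$ through an efficient form of reuse. We rule this out under a standard average-case assumption; see \cite{alekhnovich,abw}.

\begin{assumption}[Sparse LPN]\label{as:lpn}
Fix any integer $C_0\ge1$ and any $\eta\in(0,1/2)$. Let $\mathbf H\in\mathbb F_2^{C_0n\times n}$ have independent, uniformly random rows of weight three. Let $\mathbf z$ and $\mathbf u$ be uniform vectors, and let $\mathbf e$ have i.i.d.\ Bernoulli$(\eta)$ entries, all independent. Every randomized polynomial-time algorithm has advantage $o(1)$, as $n\to\infty$, in distinguishing $(\mathbf H,\mathbf H\mathbf z+\mathbf e)$ from $(\mathbf H,\mathbf u)$.
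\end{assumption}

\begin{definition}
Fix $k$ and $\tau$. An \emph{efficient $(\alpha,\rho)$-scheduler} is a randomized algorithm that, given a simple instance with requests of at most $k$ users, runs a policy on at most $\alpha M$ registers. Its running time in slot $t$ is polynomial in $N,R,M,t$. Its expected average age over the first $T$ slots is at most $\rho\Delta^\star(M,\tau)$ for all $T\ge T_0$, where $T_0$ is a fixed polynomial in $N,R,M$.
\end{definition}

The condition on $T_0$ is needed because a long-run average does not charge for an exponentially long initial search. MSR has such a polynomial convergence time, at an arbitrarily small cost in $\rho$. Indeed, on simple instances $\sigma_r=1$ and $y_r^\star\ge1/(R\sqrt k)$, so the last claim of Theorem~\ref{thm:msr} applies with polynomially bounded $D_r$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that, under Assumption~\ref{as:lpn}, no efficient $(\alpha,\rho)$-scheduler exists for any fixed $k,\tau$ and $\alpha,\rho\ge1$ with $\alpha\rho\le c\beta(k,\tau)$. This remains true if $M$ is required to exceed any given function of $k$.
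\end{theorem}

Thus, under Assumption~\ref{as:lpn}, efficient near-optimal scheduling costs a memory factor $\Theta(\log^{(\tau)}k)$ for each fixed finite $\tau$. For $\tau=\infty$ and link probabilities at least a fixed $p_0\le1/2$, it costs $\Theta(\log^*k)$. In the large-memory regime of Theorem~\ref{thm:main}(c), the best efficient approximation ratio with no extra memory is $\Theta(\beta)$, uniformly in $\tau$.

\section{Discussion}
Giving up reuse, as in \cite{source}, can raise the age greatly at a fixed memory size. Once multiplexing is allowed, however, it costs only a logarithmic factor in memory, and under Assumption~\ref{as:lpn} no efficient policy pays a smaller order in the worst case. Each additional slot of coherence applies one more logarithm to this factor. The improvement stops at $\log^*k$, because an assembly with more stages must store its early LLEs for longer.

We do not know whether the term $k\ln(1/p_{\min})$ in Theorem~\ref{thm:main}(b) is necessary, or whether Assumption~\ref{as:lpn} can be replaced by a worst-case assumption. We have not determined the best dependence on $\tau$ in Theorem~\ref{thm:main}(a). Our swap consumes all LLEs of a request at once, so protocols that process and release qubits one at a time \cite{piecemaker,hu} are outside the model.

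\appendices
\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Choose a sequence of horizons $T\to\infty$ along which, for each $r$, the expected number of swaps for $r$ per slot converges to some $x_r\in[0,1]$. Along it, the service rate converges to $q_rx_r$, so $\theta_r^\pi\le q_rx_r$.

\emph{Ages.} If $r$ is served $Z$ times in $T$ slots, these slots split into at most $Z+1$ runs on which the age is $1,2,\dots$. By Cauchy--Schwarz, $\sum_{t\le T}h_r(t)\ge T^2/(2(Z+1))$. Jensen's inequality gives $\Delta_r^\pi\ge1/(2q_rx_r)$. Also, $r$ is served in any slot with conditional probability at most $q_r$. Hence $\E h_r(t+1)\ge1+(1-q_r)\E h_r(t)$, which gives $\Delta_r^\pi\ge1/q_r$. Therefore
\begin{equation}\label{eq:agerate}
\Delta_r^\pi\ge\frac1{q_r\min\{1,2x_r\}}.
\end{equation}

\emph{Counting attempts.} Give each LLE of user $i$ the weight $1/p_i$. Every attempt creates expected weight $1$, and a swap for $r$ consumes weight $\ell_r$. Thus
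\begin{equation}\label{eq:count}
\sum_r\ell_rx_r\le M.
\end{equation}

\emph{Requests with weak users.} Let $\tau<\infty$ and $B=2M\tau$, so that $A=11B$. Fix an integer $n\ge1$, and set
\[
z_i=\frac n{Bp_i},\qquad\varphi_r=\prod_{i\in\G(r)}(1+z_i).
\]
Consider any $\tau$ consecutive slots. The LLEs consumed in them are created in a window of at most $2\tau-1$ slots, which contains at most $B$ attempts. Let $\Phi$ be the product of $1+z_i$ over all LLEs created in this window, where $i$ is the user of the LLE. Each attempt multiplies this product by a factor with conditional mean $1+p_iz_i=1+n/B$, whichever user is chosen. So $\E\Phi\le e^n$ under every policy.

Different swaps use disjoint LLEs, and $(v-1)+(v'-1)\le vv'-1$ for $v,v'\ge1$. Hence the sum of $\varphi_r-1$ over the swaps in these $\tau$ slots is at most $\Phi-1$. Averaging over time gives
\begin{equation}\label{eq:pot}
\tau\sum_rx_r(\varphi_r-1)\le e^n-1 .
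\end{equation}

We claim that $\varphi_r\sigma_r\ge6^n$ whenever $n_r=n$. Number the users of $r$ so that $z_1\ge z_2\ge\cdots$. Definition~\ref{def:eff} gives
\[
\sigma_r^{-1}=\prod_{i\le n}(1+z_i/11),\qquad\sum_{i\ge n}z_i>11n .
\]
If $z_n\ge11$, then $(1+z_i)/(1+z_i/11)\ge6$ for all $i\le n$, and the claim follows. If $z_n<11$, we use $1+z\ge12^{z/11}$ on $[0,11]$ to obtain
\[
\varphi_r\sigma_r\ge\frac{\prod_{i\ge n}(1+z_i)}{1+z_n/11}\ge\frac{12^n}2\ge6^n .
\]
This proves the claim. Since $\sigma_r\le1$, we get $\varphi_r-1\ge(6^n-1)/\sigma_r$, and \eqref{eq:pot} yields
\begin{equation}\label{eq:weak}
\sum_{r:\,n_r=n}\frac{x_r}{\sigma_r}\le\frac{e^n-1}{\tau(6^n-1)}\le\frac{2^{-n}}\tau .
\end{equation}

\emph{Conclusion.} Set $y_r=\min\{1,2x_r\}/\sigma_r$. If $n_r=0$, then $\sigma_r=1$ and $y_r\le1$. If $n_r\ge1$, then $y_r\le1$ by \eqref{eq:weak}. By \eqref{eq:count}, the requests with $n_r=0$ contribute at most $2M$ to $\sum_ra_ry_r$. By \eqref{eq:weak}, summed over $n$, the others contribute at most $2A/\tau=44M$; there are none if $\tau=\infty$. So $y\in\Y$. The age bound is \eqref{eq:agerate}, and the throughput bound follows from $x_r\le\min\{1,2x_r\}$. Finally, $y^\star$ satisfies the Karush--Kuhn--Tucker conditions for minimizing the convex function $\sum_r1/(q_r\sigma_ry_r)$ over $\Y$. \hfill$\blacksquare$

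\section{Proofs for the MSR Policy}
\begin{proof}[Proof of Lemma~\ref{lem:asm}]
The non-weak users satisfy $\sum_i1/p_i\le a_r$, so they receive at most $2f_1a_r$ attempts in stage $1$. If there are weak users, then $a_r=A$, and they receive at most $A+n_r\le2a_r$ attempts. The total is at most $14ba_r$, so stage $1$ never aborts.

Since $e^{f/2}\ge3f$ for $f\ge6$, we have $f_{j+1}\ge3f_j$. Since $e^{3L(v)}\ge6v$ for $v\ge1$, induction gives $f_j\ge6L_{J-j+1}(k)$. In particular $f_J\ge6\ln k$.

Run the assembly without the abort rule. A non-weak user is missing after stage $j$ with probability at most $e^{-f_j}$. The expected number of attempts in stage $j+1$ is therefore at most $2f_{j+1}e^{-f_j}a_r=2a_r/f_{j+1}$. By Markov's inequality, some stage exceeds its budget with probability at most
\[
\sum_{j\ge1}\frac{2^{j+1}}{f_{j+1}}\le\frac4{f_2}\sum_{j\ge1}\Big(\frac23\Big)^{j-1}=\frac{12}{f_2}.
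\]
Some non-weak user is missing at the end with probability at most $ke^{-f_J}\le e^{-f_J/2}\le1/f_2$. These two bounds add up to $13e^{-3b}\le13e^{-3}\eps^3\le\eps$.

The outcomes of the weak users are independent of these events. A user with $m$ attempts succeeds with probability $1-(1-p_i)^m\ge(1+1/(mp_i))^{-1}$. As $m\ge A/n_r$, all weak users succeed with probability at least $\sigma_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:msr}]
In module $a$, at most $K_a$ assemblies are in each stage. An assembly in stage $j$ needs at most $\lceil\nu_ja/F_a\rceil$ registers for attempts and $\min\{k,a\}$ for storage. Since $\sum_j\nu_j\le15b$, the module needs at most
\[
15ba\,K_a/F_a+2JK_a\min\{k,a\}
\]
registers. If $F_a>1$ then $K_a=1$, so in all cases $K_a\le Y_a+1$. Also $F_a\ge\frac12\min\{1/Y_a,\tau/J\}$, so $K_a/F_a\le Y_a+1/F_a\le3Y_a+2J/\tau$. We obtain \eqref{eq:mem} by summing over the modules, using $\bar a\ge k$ and
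\[
\sum_aaY_a\le2\sum_ra_ry_r,\qquad\sum_aa\le4\bar a,\qquad\sum_a\min\{k,a\}\le k\Big(4+\log_2\frac{\bar a}k\Big).
\]

Fix $r\in\mathcal C(a)$ and write $F=F_a$. From frame $J$ on, $r$ is served at the end of each frame independently, with a fixed probability $\psi$. Lemma~\ref{lem:asm} gives $\psi\ge F/D_r$, so $\theta_r\ge1/D_r$. Extend this i.i.d.\ service sequence to the infinite past. In the extended process, the mean age in the $j$th slot of a frame is $j+F(1-\psi)/\psi\le F/\psi\le D_r$.

The true age agrees with that of the extended process after the first true service, in slot $T_1$. The true ages up to that slot sum to at most $T_1^2$. Here $T_1/F-(J-1)$ is geometric with parameter $\psi$, so $\E T_1^2=O(J^2D_r^2)$. Both age bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y\in\Y$, the first term of \eqref{eq:mem} is $O((b+J)M)$. The second is $O(bJM)$, because $\bar a\le22M\tau$, and it vanishes if $\tau=\infty$. We also have $\bar a\le k/p_{\min}$ and $k\log_2(M/k)\le M$, so the third term is $O(J(M+k\ln\min\{\tau,1/p_{\min}\}))$.

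Taking $J=\tau$ gives the memory bound in (a), and taking $J=\log^*k$ gives the one in (b). The age bound follows from \eqref{eq:ystar} and Theorem~\ref{thm:msr} with $y=y^\star$. For feasible age targets, the vector $y_r=1/(q_r\sigma_r\delta_r)$ is dominated by the vector in Theorem~\ref{thm:conv}, so it lies in $\Y$. The same holds for $y_r=\theta_r/(q_r\sigma_r)$ with feasible throughput targets $\theta_r$.

For (c), take $\eps=1/2$, let $J$ attain the minimum defining $\beta$, and set $y=y^\star/(20000\beta)$. Then $b\le2L_J(k)$, so the first term of \eqref{eq:mem} is at most $M/2$. The other two total at most $248\beta\bar a$, which is at most $M/2$ if $C\ge496$. The age is at most $40000\beta\Delta^\star(M,\tau)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ded}}\label{app:ded}
In this appendix and the next, instances are simple and all requests have exactly $k$ users. We may assume that $\beta$ exceeds any given absolute constant. In Theorems~\ref{thm:ded}(a) and~\ref{thm:hard} this follows from $1\le\alpha\rho\le c\beta$ by taking $c$ small, and in Theorem~\ref{thm:ded}(b) from $k$ being large. Since $\beta\le1+L(k)$, it follows that $k$ is large and $\alpha\le k$. Set
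\[
g=\lfloor\beta/16\rfloor\ge\beta/32,\qquad d=\lfloor k/72\rfloor\ge k/100,\qquad J=\min\{\tau,g\}.
\]
We first show that a fixed set of users cannot be connected both quickly and cheaply.

\begin{lemma}\label{lem:core}
Fix $d$ users and an interval of at most $J$ slots. Under any policy, the probability that all of these users have a successful attempt in the interval, while together they receive at most $gd$ attempts in each slot, is at most $e^{-\sqrt k}$.
\end{lemma}
\begin{proof}
We may assume that the policy never exceeds $gd$ attempts on these users in a slot, by stopping it when it would. Let $z_0=1$ and $z_{j+1}=4z_j4^{gz_j}$. Suppose that at least $d/z_j$ users have had no success after $j$ slots. At least $d/(2z_j)$ of them receive at most $2gz_j$ attempts in the next slot. Each of those fails again, independently, with probability at least $4^{-gz_j}$. The expected number that fail is thus at least $2d/z_{j+1}$. By the Chernoff bound, at least $d/z_{j+1}$ fail, except with probability $\exp(-d/(4z_{j+1}))$.

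It remains to bound $z_J$. Since $20v4^v\le e^{5v}$ for $v\ge1$, we have $5gz_{j+1}\le\exp(5gz_j)$. So $z_J\le\exp^{(J)}(5g)$, where $\exp^{(J)}$ is the iterated exponential. On the other hand, $L_J(k)\ge\beta-J\ge15g$, and so
\[
k\ge\exp^{(J)}(15g)\ge\big(\exp^{(J)}(5g)\big)^3 .
\]
The last step follows by induction on $J$, using $v^3\ge3v$ for $v\ge e^5$. Hence $z_j\le k^{1/3}$ for all $j\le J$. Some user therefore has no success in the interval, except with probability $J\exp(-d/(4k^{1/3}))\le e^{-\sqrt k}$.
\end{proof}

For a family $\K$ of requests, let $\G(\K)=\bigcup_{r\in\K}\G(r)$. Call an instance \emph{$S$-expanding} if $|\G(\K)|\ge2d|\K|$ whenever $|\K|\le S$. On such instances, Lemma~\ref{lem:core} limits even policies with reuse.

\begin{lemma}\label{lem:exp}
Consider a policy with $M'$ registers, where $60M'\le Rd$. Suppose that the policy is dedicated, or that the instance is $S$-expanding with $S\ge1+(g+1)M'/d$. Let
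\begin{equation}\label{eq:X}
X=g\Big\lfloor\frac{Rd}{60M'}\Big\rfloor\ge10^{-6}\,\frac{\beta kR}{M'} .
\end{equation}
Then $\Delta\ge X/2$. Moreover, for each $T\ge20X$, the empirical average $\frac1{RT}\sum_r\sum_{t\le T}h_r(t)$ is at least $X/2$ with probability at least $4/5$.
\end{lemma}
\begin{proof}
A dedicated policy can be viewed as a policy for the instance in which each request has private copies of its users. That instance is $S$-expanding for all $S$, so it suffices to treat the expanding case. We claim that the expected number of distinct requests served in any $g$ consecutive slots is at most $3M'/d$. Number these slots $1,\dots,g$.

\emph{Candidates.} Let $U_0$ be the set of users with a stored LLE just before slot $1$. Let $U_j$ be $U_{j-1}$ together with the users attempted in slot $j$. Then $|U_j|\le(j+1)M'$. Starting from $\K_{-1}=\emptyset$, choose by a fixed rule an inclusion-maximal family $\K_j\supseteq\K_{j-1}$ subject to
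\begin{equation}\label{eq:closure}
|\K_j|\le S,\qquad|\G(\K_j)\setminus U_j|\le d|\K_j| .
\end{equation}
This is possible because $\K_{j-1}$ satisfies both conditions. The family $\K_j$ is determined before the outcomes of slot $j$. Expansion gives $2d|\K_j|\le|U_j|+d|\K_j|$, so
\[
|\K_j|\le(j+1)M'/d\le S-1 .
\]
By maximality, $\K_j$ contains every request whose users all lie in $U_j$. In particular, it contains every request served in slot $j$.

\emph{Private users.} Let $j\ge1$ and $\emptyset\ne\K'\subseteq\K_j\setminus\K_{j-1}$. Maximality of $\K_{j-1}$ gives $|\G(\K_{j-1}\cup\K')\setminus U_{j-1}|>d|\K_{j-1}|+d|\K'|$. Subtracting \eqref{eq:closure} for $j-1$, we get
\[
\big|\G(\K')\setminus\big(U_{j-1}\cup\G(\K_{j-1})\big)\big|>d|\K'| .
\]
By Hall's theorem, each request in $\K_j\setminus\K_{j-1}$ can be given a \emph{core} of $d$ of its users, so that these cores are disjoint and avoid $U_{j-1}\cup\G(\K_{j-1})$. Cores from different slots are then disjoint too. A core created in slot $j$ is fixed before the outcomes of that slot, and its users hold no LLEs at that time.

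\emph{Counting.} At most $M'/d$ requests lie in $\K_0$. There are at most $gM'$ attempts in the $g$ slots, so at most $M'/d$ cores receive more than $gd$ attempts. Consider any other request, served in slot $j'$, with a core created in slot $j$. Its core realizes the event of Lemma~\ref{lem:core} on the interval from $\max\{j,j'-\tau+1\}$ to $j'$, which has at most $J$ slots. Given the history when a core is created, this happens for some $j'$ with probability at most $ge^{-\sqrt k}$. There are at most $(g+1)M'/d$ cores, and $g(g+1)e^{-\sqrt k}\le1$. The claim follows.

\emph{Ages.} For $t>X$, we have $h_r(t)\le X$ only if $r$ was served in the preceding $X$ slots. By the claim, the expected number of such requests is at most $(X/g)\cdot3M'/d\le R/20$. Hence $\Delta\ge19X/20$. For $T\ge20X$, the expected fraction of pairs $(r,t)$ with $t\le T$ and $h_r(t)\le X$ is at most $1/10$. By Markov's inequality, this fraction is at most $1/2$ with probability at least $4/5$.
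\end{proof}

In contrast, reuse is efficient when the requests overlap heavily. An \emph{$s$-batch} is a family of at most $s$ requests that covers at most $s$ users.

\begin{lemma}\label{lem:batch}
If the requests can be partitioned into $P$ $s$-batches, then $\Delta^\star(8ks,\tau)\le2P$.
\end{lemma}
\begin{proof}
In each slot, empty the memory and pick a uniformly random batch. A user that appears in $m_i\ge1$ of its requests receives $4(m_i+k)$ registers. This takes at most $8ks$ registers. By Hoeffding's inequality, the user obtains fewer than $m_i$ LLEs with probability at most $e^{-k/2}$. Serve every request of the batch for which each user $i$ has at least $m_i$ LLEs. Since $ke^{-k/2}\le1/2$, each request is served with probability at least $1/(2P)$ in each slot, independently over time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ded}]
(a) Let $s$ be any multiple of $k+1$, and set $M=8ks$ and $R=k^2s$. Take $R/(k+1)$ disjoint groups of $k+1$ users, and let the requests be the $k$-subsets of each group. They form $R/s$ $s$-batches, so $\Delta^\star(M,\tau)\le2R/s$. Lemma~\ref{lem:exp} applies with $M'=\lfloor\alpha M\rfloor$. It gives $\Delta\ge10^{-6}\beta R/(16\alpha s)$ for every dedicated policy, and this exceeds $2\rho R/s$ if $c$ is small.

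(b) Take all $k$-subsets of $N=4k$ users, and $M=4k$. With one register per user, at least $k$ users succeed with probability at least $1/2$. Serving a uniformly random $k$-subset of them gives $\Delta^\star(M,\tau)\le2R$, by symmetry.

Now consider a dedicated policy with $M'\le c\beta M\le gd$ registers. For large $k$ we have $\tau\le g$, so $J=\tau$. Fix a slot $t$. At most $\tau M'\le k^2$ requests receive a labeled attempt in slots $t-\tau+1,\dots,t$. Apply Lemma~\ref{lem:core} to $d$ private copies of users of such a request, starting from the first of these slots in which it receives an attempt. Its conditional probability of being served in slot $t$ is at most $e^{-\sqrt k}$. So the rates of Appendix~\ref{app:conv} satisfy $\sum_rx_r\le k^2e^{-\sqrt k}$. By \eqref{eq:agerate} and convexity, $\Delta\ge Re^{\sqrt k}/(2k^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
We map planted equations to instances with few batches, and random equations to expanding instances. Lemmas~\ref{lem:exp} and~\ref{lem:batch} then separate their ages. Rounding $k$ down to a multiple of three lowers $\beta$ by at most $2$, because $L$ is $1$-Lipschitz. So assume $k=3\kappa$, and fix the constants
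\[
w=\lceil50\log_2k\rceil,\qquad Q=2^w,\qquad\Gamma=\mathbb F_2^w,\qquad C_0=2Q^{55},\qquad\eta=\frac1{100k^2w}.
\]

\emph{The input.} The input consists of $C_0n$ independent rows $(v_1,v_2,v_3;\omega)$. Here $(v_1,v_2,v_3)$ is a uniform ordered triple of distinct elements of $[n]$, and $\omega\in\Gamma$. In the \emph{null} case, $\omega$ is uniform. In the \emph{planted} case, there are hidden uniform $z_1,\dots,z_n\in\Gamma$, shared by all rows, and $\omega$ is $z_{v_1}+z_{v_2}+z_{v_3}$ with each bit flipped independently with probability $\eta$.

Assumption~\ref{as:lpn} implies that every polynomial-time test has advantage $o(1)$ between these cases. To see this, change the $w$ coordinates of $\omega$ from planted to uniform one at a time. Each step is an instance of the assumption, since the other coordinates can be sampled given $\mathbf H$.

\emph{The instance.} Let $V=[n]\times\Gamma$. To draw a \emph{random triple}, pick a uniform row, pick uniform $\xi_1,\xi_2,\xi_3\in\Gamma$ subject to $\xi_1+\xi_2+\xi_3=\omega$, and output $((v_j,\xi_j))_{j=1}^3\in V^3$. The users are $[k]\times V$, which we view as $k$ layers. To draw a request, concatenate $\kappa$ independent random triples and place the $j$th entry in layer $j$. Thus each triple occupies its own block of three layers. Set
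\[
s=kn,\qquad N=Qs,\qquad R=Q^{2\kappa}s,\qquad M=8ks,
\]
and draw $R$ requests independently. The instance has size linear in $n$ up to logarithmic factors, and $M\to\infty$ with $n$.

Given the rows, let $\chi_j$ be the probability that two independent random triples agree in position $j$. In both cases, $\E\chi_j\le(1/n+1/(C_0n))/Q\le2/|V|$. So, with probability at least $0.99$,
\begin{equation}\label{eq:coll}
\chi_j\le600/|V|,\qquad j=1,2,3 .
\end{equation}
Given \eqref{eq:coll}, two requests coincide with probability at most $R^2(600/|V|)^\kappa=o(1)$. If any do, our test answers arbitrarily.

\emph{The planted case.} Call a request clean if none of its $\kappa$ rows has a flipped bit. By Markov's inequality, with probability at least $0.99$, at most $R/k$ requests are not clean. In groups of at most $n$, these form at most $R/s$ $s$-batches.

Give user $(j,v,\xi)$ the label $z_v+\xi$. In a clean request, the three labels in each block sum to zero. Hence clean requests have at most $Q^{2\kappa}$ different label vectors. Each layer has exactly $n$ users with a given label, so the requests with a given label vector cover at most $s$ users. Splitting each such class into groups of at most $s$ gives at most $Q^{2\kappa}+R/s=2R/s$ batches. By Lemma~\ref{lem:batch},
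\begin{equation}\label{eq:yes}
\Delta^\star(M,\tau)\le6R/s .
\end{equation}

\emph{The null case.} Fix $V_1,V_2,V_3\subseteq V$ with densities $\gamma_1,\gamma_2,\gamma_3$. Given the rows, the probability that a random triple lies in $V_1\times V_2\times V_3$ is an average of $C_0n$ terms in $[0,1]$, one per row. These terms are independent. Since $\omega$ is uniform, their mean is at most $2\gamma_1\gamma_2\gamma_3$ for large $n$. Apply Hoeffding's inequality and a union bound over the $2^{3Qn}$ choices of sets. With probability $1-o(1)$, the average is at most $2\gamma_1\gamma_2\gamma_3+Q^{-27}$ for all choices. By \eqref{eq:coll} and Cauchy--Schwarz, it is also at most $(600\min_j\gamma_j)^{1/2}$. Fix rows for which both bounds hold.

Let $U$ be a set of $u=\gamma N$ users, and let $\mu(U)$ be the probability that a request lies inside $U$. Multiply the two bounds over the $\kappa$ blocks, and use the arithmetic--geometric mean inequality within and across blocks. This gives
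\[
\mu(U)\le\min\big\{2(\gamma+Q^{-9})^3,\ (600\gamma)^{1/2}\big\}^\kappa .
\]
Suppose that $0<\gamma\le Q^{-0.9}$. If $\gamma\ge Q^{-9}$, the first entry is at most $16\gamma^3\le Q^{-2}\gamma^{1/4}$. If $\gamma<Q^{-9}$, the second is at most $25Q^{-9/4}\gamma^{1/4}\le Q^{-2}\gamma^{1/4}$. In both cases,
\[
R\mu(U)\le s\gamma^{\kappa/4}\le u\gamma^{\kappa/4-1}.
\]
Let $m=\lceil36u/k\rceil$. Since $k\le1/\gamma$ and $\kappa\ge24$, the probability that $U$ contains at least $m$ requests is at most
\[
\big(eR\mu(U)/m\big)^m\le\big(k\gamma^{\kappa/4-1}\big)^m\le\gamma^{\kappa m/6}\le\gamma^{2u}.
\]
There are at most $(e/\gamma)^u$ sets of size $u$, and $\sum_{u\ge1}(eQ^{-0.9})^u\le0.01$. So, with probability at least $0.99$, every set of $u$ users with $1\le u\le Q^{0.1}s$ contains fewer than $36u/k$ requests.

A family $\K$ of at most $k^4s$ requests covers at most $k^5s\le Q^{0.1}s$ users. It therefore covers at least $k|\K|/36\ge2d|\K|$ users, and the instance is $k^4s$-expanding. For $M'=\lfloor\alpha M\rfloor$, we have $(g+1)M'/d\le800k^2s$ and $60M'\le Rd$. So Lemma~\ref{lem:exp} applies to every policy with $M'$ registers.

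\emph{The test.} Suppose that an efficient $(\alpha,\rho)$-scheduler exists. Simulate it on the instance for $T=\max\{T_0,20X\}$ slots, with $X$ as in \eqref{eq:X}. This takes polynomial time. Answer ``planted'' if the empirical average age is at most $60\rho R/s$.

In the planted case, \eqref{eq:yes} and Markov's inequality show that this answer has probability at least $0.88-o(1)$. In the null case, with probability at least $0.78-o(1)$, the empirical average is at least
\[
\frac X2\ge10^{-6}\,\frac{\beta R}{16\alpha s}>\frac{60\rho R}s ,
\]
provided that $c$ is small enough. The test has advantage at least $0.66-o(1)$, which contradicts Assumption~\ref{as:lpn}. \hfill$\blacksquare$

\end{document}
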